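# Discontinuous Hamiltonian Monte Carlo as a leapfrog scheme: a simple proof of reversibility and volume preservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discontinuous Hamiltonian Monte Carlo is valid because its integrator is reversible and volume-preserving, a theorem of Nishimura, Dunson and Lu. We give a simpler proof. Their accept-or-flip coordinate update factors exactly into a half-step in position, an update of the momentum alone, and a second half-step. Up to sign, the momentum update fixes an interval and reflects the rest of the line about its centre. The usual argument for the leapfrog scheme then covers the entire integrator. The proof takes no derivatives and gives the theorem for every Borel potential, with no exceptional set.

## 1. Introduction

Hamiltonian Monte Carlo (Duane et al., 1987) builds Metropolis proposals from numerical trajectories of a mechanical system. Its acceptance rule is correct when the integrator is reversible and preserves volume. For the leapfrog integrator both properties are easy to see, since each stage changes only the position or only the momentum (Neal, 2011; Bou-Rabee & Sanz-Serna, 2018).

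Discontinuous targets call for other integrators. Pakman & Paninski (2013) and Afshar & Domke (2015) locate each discontinuity along a trajectory and reflect or refract the momentum there. Nishimura et al. (2020) avoid this search by using a Laplace momentum, and their method has since been adopted in probabilistic programming (Zhou et al., 2019; Mak et al., 2021). Their main theorem, Theorem 1 of that paper, states that for a piecewise smooth potential the integrator is reversible and volume-preserving outside a null set. Their coordinate update changes position and momentum together, according to a test that involves both. It therefore appears to need an argument of its own, which they supply through a Jacobian calculation.

This article shows that the leapfrog argument is enough. Seen from the midpoint of the proposed move, the coordinate update changes only the momentum, and what has to be checked is that an interval is symmetric about its centre. The only outside result we use is Tonelli's theorem.

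The ingredients have precedents. The momentum update is the reflection and refraction rule of the works above, specialized to a Laplace momentum. Chin & Nishimura (2024, §6.1) place a midpoint update of an auxiliary variable between two half-steps in order to approximate their bouncy dynamics. Our contribution is to observe that the existing integrator of Nishimura et al. (2020) is *exactly* a scheme of this form, and to derive their theorem from that identity. We are not aware of an earlier proof along these lines.

## 2. Hamiltonian Monte Carlo with Laplace momentum

### 2.1. Review of the integrator

The state is $(\theta,p)\in\mathbb R^d\times\mathbb R^d$, and the indices $1,\ldots,d$ are divided into two sets $I$ and $J$. Given a potential energy $U$, a positive definite matrix $M_I$ and masses $m_j>0$, the Hamiltonian is

$$H(\theta,p)=U(\theta)+\tfrac12\,p_I^{\top}M_I^{-1}p_I+\sum_{j\in J}m_j^{-1}|p_j| .$$

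Fix a stepsize $\epsilon>0$ and put $h_j=\epsilon m_j^{-1}e_j$, where $e_j$ is the $j$th standard basis vector. Write $s=\operatorname{sign}(p_j)$, with $\operatorname{sign}(0)=0$, and $\Delta U=U(\theta+sh_j)-U(\theta)$. The coordinate update, Algorithm 1 of Nishimura et al. (2020), is

$$
\Psi_j(\theta,p)=
\begin{cases}
(\theta+sh_j,\ p-s\,m_j\,\Delta U\,e_j), & |p_j|>m_j\,\Delta U,\\
(\theta,\ p-2p_je_j), & \text{otherwise.}
\end{cases}
\tag{1}
$$

The coordinates in $I$ are moved by

$$A:\ \theta_I\leftarrow\theta_I+\tfrac{\epsilon}{2}M_I^{-1}p_I,
\qquad
B:\ p_I\leftarrow p_I-\tfrac{\epsilon}{2}G(\theta),\tag{2}$$

where $G$ stands for $\nabla_{\theta_I}U$. In this notation, coordinates not shown are unchanged. For an ordering $\varphi=(j_1,\ldots,j_n)$ of $J$, one step of the full integrator, their Algorithm 2, is

$$\Psi_\varphi=B\circ A\circ\Psi_{j_n}\circ\cdots\circ\Psi_{j_1}\circ A\circ B.\tag{3}$$

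We write $\bar\varphi=(j_n,\ldots,j_1)$ for the opposite ordering and $\Psi_\varphi^L$ for $L$ consecutive steps.

A Borel map $\Psi$ is *volume-preserving* if $\Psi^{-1}(E)$ and $E$ have the same Lebesgue measure for every Borel set $E$. With $R(\theta,p)=(\theta,-p)$, a bijection $\Psi$ is *reversible* if $(R\circ\Psi)^{-1}=R\circ\Psi$. A random bijection is *reversible in distribution* if the two sides have the same law. As in Nishimura et al. (2020, §4.1), this is the meaning of reversibility for (3), whose ordering is drawn at random with $\varphi\overset{d}{=}\bar\varphi$.

### 2.2. How existing proofs treat the coordinate update

Nishimura et al. (2020) compute the Jacobian of each branch of (1) and obtain reversibility by solving the update equations backwards. They then show that four kinds of states, at which differentiability can fail, form null sets. These come from the discontinuities of $U$, their translates, zero momentum, and ties in the acceptance test. The updates (2) are treated separately, as symplectic Euler steps.

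The closest other argument is older. Neal (2005, §2) writes a Metropolis update as a deterministic map of a position, a direction and an exponential variable. Taking the last two to be $\operatorname{sign}(p_j)$ and $|p_j|/m_j$ gives (1), up to a reversal of direction. Neal exhibits the inverse of this map and computes its Jacobian. Bou-Rabee (2026, Lemma 2.3) treats a similar map for a smooth potential by checking that it preserves its acceptance region, is an involution there, and has Jacobian determinant $\pm1$.

One could replace the determinants in these arguments by Tonelli's theorem. One would still have to follow an acceptance region through a joint change of several variables and invert the map on it. The splitting below removes that work as well, at the cost of one forward evaluation of three simple maps.

## 3. Coordinate-wise integrator via drifts and kicks

### 3.1. Reflection outside an interval

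Suppose a unit-mass particle with Laplace momentum $u$ meets a wall at which the potential rises by $g$ from left to right. From either side, crossing the wall would change its momentum to $u-g$. The particle crosses if $u-g$ has the same sign as $u$, and otherwise rebounds with momentum $-u$. Its outgoing momentum is thus $-r_g(u)$, where

$$
r_g(u)=
\begin{cases}
g-u, & u(u-g)>0,\\
u, & u(u-g)\le 0 .
\end{cases}
\tag{4}
$$

In words, $r_g$ fixes the closed interval with endpoints $0$ and $g$, and reflects every other point about $g/2$.

### 3.2. Splitting at the midpoint

We place such a wall halfway along the proposed move and give it the whole potential difference between the two ends. That is, we set

$$g_j(\theta)=m_j\{U(\theta+h_j/2)-U(\theta-h_j/2)\}$$

and define

$$A_j:\ \theta\leftarrow\theta+\operatorname{sign}(p_j)\,h_j/2,
\qquad
B_j:\ p_j\leftarrow-r_{g_j(\theta)}(p_j).\tag{5}$$

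We call $A$ and $A_j$ *drifts*, and $B$ and $B_j$ *kicks*. Under $A_j\circ B_j\circ A_j$ the particle always travels to the midpoint, where it either continues or turns back. A rejected move is then a round trip, and the drifts contain no acceptance test.

## 4. Theoretical properties of the integrator

### 4.1. Reversibility and volume preservation

We assume only that $U:\mathbb R^d\to\mathbb R$ and $G:\mathbb R^d\to\mathbb R^{|I|}$ are Borel. No relation between them is needed.

**Lemma 1.** *For each $j\in J$, the identity $\Psi_j=A_j\circ B_j\circ A_j$ holds on all of $\mathbb R^{2d}$.*

**Theorem 1.** *For every ordering $\varphi$ and every $L\ge1$, the map $\Psi_\varphi^L$ is a volume-preserving bijection of $\mathbb R^{2d}$, and*

$$(R\circ\Psi_\varphi^L)^{-1}=R\circ\Psi_{\bar\varphi}^L\tag{6}$$

*at every point. In particular, $\Psi_\varphi^L$ is reversible in distribution whenever $\varphi\overset{d}{=}\bar\varphi$.*

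Both results are proved in full in Section S1 of the supplement.

### 4.2. Piecewise smooth potential as special case

A piecewise smooth potential is smooth outside a closed null set $\mathcal D$, formed by the boundaries of its pieces. Take $G=\nabla_{\theta_I}U$ outside $\mathcal D$, and give $U$ and $G$ any Borel values on $\mathcal D$. Theorem 1 then yields the theorem of Nishimura et al. (2020), with an empty exceptional set. Section S2.1 confirms that the values chosen on $\mathcal D$ affect only a null set of initial states, and also allows $U$ to take the value $+\infty$.

### 4.3. Detailed balance via randomized ordering

Suppose that $\pi\propto e^{-H}$ is a probability density. One iteration of the sampler draws $p$ from its marginal under $\pi$ and, independently, an ordering $\varphi$. It proposes $z^*=\Psi_\varphi^L(z)$ from $z=(\theta,p)$ and accepts with probability $\min\{1,\pi(z^*)/\pi(z)\}$. Theorem 1 has the following standard consequence.

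**Corollary 1.** *If $\varphi\overset{d}{=}\bar\varphi$, the resulting Markov chain on $\theta$ satisfies detailed balance with respect to the density proportional to $e^{-U}$.*

For completeness we prove this in Section S2.2. Section S2.3 shows that the words "in distribution" cannot be dropped from Theorem 1.

---

# Supplement to "Discontinuous Hamiltonian Monte Carlo as a leapfrog scheme"

## S1. Proof of Lemma 1 and Theorem 1

*Proof of Lemma 1.* If $p_j=0$, then $\Psi_j$, $A_j$ and $B_j$ all fix the state. Otherwise the first drift moves $\theta$ to $\theta+sh_j/2$, where $g_j$ takes the value $g=s\,m_j\,\Delta U$. Since

$$p_j(p_j-g)=|p_j|\,\bigl(|p_j|-m_j\,\Delta U\bigr),$$

the first case of (4) occurs exactly when the first case of (1) does. In that case the kick produces $p_j-g$, which has sign $s$, so the second drift ends at $\theta+sh_j$. In the other case the kick produces $-p_j$, so the second drift returns to $\theta$. Both outcomes agree with (1). ∎

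*Proof of Theorem 1.* The reflection $u\mapsto g-u$ maps the interval with endpoints $0$ and $g$ onto itself, and hence also maps its complement onto itself. Therefore $r_g$ is an involution of $\mathbb R$ that preserves Lebesgue measure.

Let $F$ be any of the Borel maps $A$, $B$, $A_j$, $B_j$. It holds some coordinates fixed and, for each value of these, acts on the rest by a translation or by $-r_g$. By Tonelli's theorem, $F$ preserves volume.

Moreover, $R\circ F$ is an involution. For a drift it has the form $(\theta,p)\mapsto(\theta+v(p),-p)$ with $v$ odd. For a kick it fixes $\theta$ and applies to each coordinate of $p$ either a reflection $u\mapsto c-u$ or a map $r_g$, with $c$ and $g$ depending only on $\theta$. Thus $F$ is a bijection with $F^{-1}=R\circ F\circ R$.

By (3) and Lemma 1, $\Psi_\varphi^L=F_N\circ\cdots\circ F_1$ is a composition of such maps, and the same factors in the opposite order give $\Psi_{\bar\varphi}^L$. Hence $\Psi_\varphi^L$ is a volume-preserving bijection, and

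$$(\Psi_\varphi^L)^{-1}=F_1^{-1}\circ\cdots\circ F_N^{-1}=R\circ F_1\circ\cdots\circ F_N\circ R=R\circ\Psi_{\bar\varphi}^L\circ R .$$

Composing on the right with $R$ gives (6). ∎

The last paragraph applies to any list of drifts and kicks. It therefore also shows that each $\Psi_j$ is volume-preserving and reversible, and it covers trajectories whose ordering is redrawn independently at every step.

## S2. Additional results

Nothing in this section is used in Section S1.

### S2.1. Boundary values and infinite potentials

Let $\mathcal D$ be the null set of Section 4.2. The updates (1) and (2) consult a value of $U$ or $G$ on $\mathcal D$ only if the current state lies in the null set

$$\Bigl\{\mathcal D\cup\bigcup_{j\in J}(\mathcal D\pm h_j)\Bigr\}\times\mathbb R^d .$$

At each stage, the current state is the image of the initial state under a volume-preserving map. The initial states for which this ever happens thus form a null set. The same holds for the return trajectory in (6), since $R\circ\Psi_\varphi^L$ preserves volume. If $U$ and $G$ are left unspecified on $\mathcal D$, the conclusions of Theorem 1 therefore hold almost everywhere.

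A target with restricted support has $U=+\infty$ outside it. In that case let $\Psi_j$ take its second branch whenever $U(\theta)$ or $U(\theta+sh_j)$ is infinite. Let $B_j$ use the identity in place of $r_g$ whenever either of $U(\theta\pm h_j/2)$ is infinite. For $p_j\ne0$ the two conditions coincide after the first drift, so Lemma 1 still holds. The identity is a measure-preserving involution, so the proof of Theorem 1 is unchanged.

### S2.2. Proof of Corollary 1

Since $R$ changes neither $\theta$ nor $\pi$, we may take the proposal to be $T_\varphi z$, where $T_\varphi=R\circ\Psi_\varphi^L$. By Theorem 1, the substitution $z=T_{\bar\varphi}w$ preserves volume and gives $T_\varphi z=w$. For every Borel $f\ge0$, therefore,

$$\int f(z,T_\varphi z)\min\{\pi(z),\pi(T_\varphi z)\}\,\mathrm dz
=\int f(T_{\bar\varphi}w,w)\min\{\pi(w),\pi(T_{\bar\varphi}w)\}\,\mathrm dw .$$

Averaging over $\varphi\overset{d}{=}\bar\varphi$ shows that, when $z\sim\pi$, accepted moves contribute a symmetric measure to the joint law of the old and new states. Rejected moves contribute a measure on the diagonal, which is also symmetric. Projecting onto the positions gives detailed balance. ∎

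### S2.3. Failure of reversibility under a fixed ordering

Take $J=\{1,2\}$, $I=\emptyset$, $\epsilon=m_1=m_2=1$ and $\varphi=(1,2)$. Let $U(\theta)=2$ if $\theta_1+\theta_2>3/2$ and $U(\theta)=0$ otherwise. Writing states as $(\theta_1,\theta_2;\,p_1,p_2)$, two applications of $R\circ\Psi_\varphi$ give

$$(0,0;\,1,1)\ \mapsto\ (1,0;\,-1,1)\ \mapsto\ (0,1;\,1,-1).$$

All nearby initial states take the same branches of (1), so their positions are also displaced by $e_2$. Hence $R\circ\Psi_\varphi$ fails to be an involution on a set of positive measure.
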